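# Relatively Smart Learning Beyond ERM Oracles: No Succinct Objective Saves Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A relatively smart learner competes, on each marginal, with the best error guarantee certifiable from $m$ unlabeled samples. Dughmi and Pour showed that ERM does so with $O(m^2)$ labels, that a semi-supervised learner needs only $m$ labels, and that polynomially many agnostic ERM calls cannot achieve $m^{2-\beta}$ labels. Their hard instance, however, is solved by one call to ERM with a quadratic regularizer. This leaves open whether regularization, the usual way of exploiting unlabeled data, gives a tractable label-efficient learner.

We show that it does not. We allow the learner to minimize *arbitrary* objectives over hypotheses, or jointly over ensembles of hypotheses, and we give it the marginal and $2^{(1-\theta)m}$ bits of advice about the class, for any constant $\theta>0$. We prove that it still needs $\Omega(m^2)$ labels, or $2^{\Omega(m^2)}$ oracle calls, or objectives that take more than $2^{(1-\theta)m}$ bits to describe.

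All three thresholds are tight. In particular, we give a learner that uses $m$ labels and $O(2^m)$ calls. Thus, for every label budget between $m$ and $o(m^2)$, the optimal number of calls is $2^{(1+o(1))m}$ with unrestricted objectives and $2^{\Theta(m^2)}$ with succinct ones.

## 1 Introduction

A learner that knows the marginal distribution can replace the hypothesis class by a small cover, and may then need far fewer labels [BI91]. Smart learning [DS11] asks for these savings without knowledge of the marginal, which is impossible in general [DSS13]. *Relatively smart learning*, introduced by Dughmi and Pour [DP26a], asks only for those savings that can be soundly certified from unlabeled data.

In a sequel [DP26b], the same authors exhibit two very different relatively smart learners. To compete with certificates that use $m$ samples, one can run ERM on $O(m^2)$ labeled points. Alternatively, one can label just $m$ points in a pool of size $O(m^2)$ and solve a leave-most-out prediction problem of exponential size. They also prove that a learner making polynomially many calls to an agnostic ERM oracle needs $m^{2-o(1)}$ labels.

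An agnostic ERM oracle minimizes a *linear* function of the labels assigned by a hypothesis. Semi-supervised methods generally use other objectives, such as class-balance constraints [Joa99], graph Laplacians [BNS06], agreement between several hypotheses [BM98], or general notions of compatibility with the marginal [BB10].

The distinction matters for the lower bound of [DP26b]. Its hard class, on $n$ points, consists of all nearly constant labelings and one hidden random labeling $f$. Minimizing the balance penalty $(\sum_x h(x)-n/2)^2$ returns $f$ in a single call, after which learning is easy.

**Question 1.** Is there a label-efficient relatively smart learner that only solves a few regularized optimization problems over the class?

That class also becomes easy given $n$ bits of advice, namely $f$. Since regularizers are often designed with a particular class in mind, one would like to know whether the barrier survives such knowledge.

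**Question 2.** Does it help to design the learner and its regularizers with full knowledge of the class and the marginal?

Finally, there might be a gradual trade-off between labels and computation.

**Question 3.** How many oracle calls are needed for each label budget between $m$ and $m^2$?

### 1.1 Results and Techniques

We answer the first question negatively, and the second negatively for designs of up to $2^{(1-\theta)m}$ bits. For the third, we determine the exponent at every budget between $m$ and $o(m^2)$. In this overview, the multiplicative and additive errors of the learner are constants.

**No succinct objective saves labels.** Our oracle minimizes any function of a tuple of hypotheses. We track the number of labels, the number of calls, and the *query length*, which is the number of bits needed to name an objective. Randomness and unlabeled data do not count toward the query length.

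Theorem 3.1 shows that, for every constant $\theta>0$, a relatively smart learner needs

$$\Omega(m^2)\text{ labels},\qquad\text{or}\qquad 2^{\Omega(m^2)}\text{ calls},\qquad\text{or}\qquad\text{query length above }2^{(1-\theta)m}.$$

Otherwise its error is nearly $1/2$ on an instance whose certifiable error is nearly $0$. This holds for ensembles of up to $2^{\theta m/8}$ hypotheses and with $2^{(1-\theta)m}$ bits of advice. It also holds when the labels are replaced by any equally long message about the target.

The hard class is a union of almost $2^m$ random Hamming balls and a smaller number of isolated random targets. Someone who knows the centers and the targets can learn by decoding a random code at a rate close to capacity. For an oracle learner, the balls conceal the targets. The labelings that would improve the answer to a query must avoid most balls, so by concentration of measure they form a $2^{-\Omega(m^2)}$ fraction of the cube. We prove this with a failure probability small enough for a union bound over all succinct objectives.

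**All three thresholds are tight.** Theorem 4.1 gives a relatively smart learner with $m$ labels and $O(2^m)$ calls. Together with the two learners of [DP26b], it matches each alternative in the lower bound.

| Learner | Labels | Calls | Query length |
|---|---|---|---|
| ERM [DP26b, Theorem 3.1] | $O(m^2)$ | $1$ | $O(m^2)$ |
| Leave-most-out, by enumeration [DP26b, Theorem 4.3] | $m$ | $2^{O(m^2)}$ | $O(m^2)$ |
| Theorem 4.1 | $m$ | $O(2^m)$ | $O(m^2 2^m)$ |

The second row makes one agnostic ERM call for each labeling of the pool. Up to the constant in the exponent, this enumeration is optimal among all learners with succinct objectives and $o(m^2)$ labels. With unrestricted objectives, raising the label budget from $m$ to any $o(m^2)$ does not even change the leading constant in the exponent.

### 1.2 Related Work

**Relatively smart learning.** The closest result is Theorem 5.2 of [DP26b]. Although stated for polynomially many calls, its proof gives a lower bound of $2^{m^{2-O(\beta)}}$ agnostic ERM calls at $m^{2-\Theta(\beta)}$ labels. We remove the restriction to linear objectives, allow ensembles and advice, and eliminate both losses in the exponents. We take from [DP26a, DP26b] the ideas of hiding a random target behind Hamming balls and of certifying error through collision statistics [GR00]. Their hiding argument averages two labelings and relies on linearity, so a different argument is needed here.

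**Oracle lower bounds.** Limitations of ERM oracles are known in several other settings, for example [HK16, VSGR26, Wu26]. The closest in technique is the work of Wu [Wu26] on transductive online learning. It conceals a class from linear objectives behind a set of hypotheses that meets every large halfspace.

**Tools.** Our bound on the labelings that can change an optimum is related to $\epsilon$-nets [HW87] and to the sampling lemma of Gärtner and Welzl [GW01]. Our treatment of advice follows the idea of reconstruction arguments in cryptography [GT00]. The upper bound uses the standard method of playing a no-regret algorithm against best responses [FS99, Zin03].

## 2 Preliminaries

**Notation.** We identify binary functions on $[n]$ with points of the cube $Q=\{0,1\}^n$. We write $\mu$ for the uniform measure on $Q$, $\operatorname{dist}$ for Hamming distance, and $\operatorname{Ball}(z,r)$ for a closed Hamming ball. For a finite multiset $T$, the uniform distribution on $T$ is $\mathcal D_T$. The unlabeled part of a labeled sample $S$ is $\operatorname{dom}(S)$. We let $d_{\mathcal D}(g,h)=\Pr_{x\sim\mathcal D}[g(x)\ne h(x)]$.

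### 2.1 Relatively Smart Learning

The following notions are from [DP26a, DP26b]. Fix a binary class $\mathcal H$. For a supervised learner $\mathcal A$, let $\epsilon_{\mathcal A}(\mathcal D,m)$ be its expected error on the marginal $\mathcal D$ after $m$ labeled samples, in the worst case over targets in $\mathcal H$. For a semi-supervised learner with $u$ unlabeled and $\ell$ labeled samples, the analogous quantity is $\epsilon^{\mathsf{SS}}_{\mathcal A}(\mathcal D,u,\ell)$. Learners may be randomized.

**Definition 2.1 (Certifiable error rate).** A function $\mathcal C$ from unlabeled samples to $[0,1]$ is a *sound certifier* for $\mathcal A$ if $\mathbb E_{T\sim\mathcal P^m}[\mathcal C(T)]\ge\epsilon_{\mathcal A}(\mathcal P,m)$ for all marginals $\mathcal P$ and all $m$. A rate $\epsilon(\cdot,\cdot)$ is *certifiable* if each $\mathcal D$ has a learner and a sound certifier with $\mathbb E_{T\sim\mathcal D^m}[\mathcal C(T)]\le\epsilon(\mathcal D,m)$ for all $m$.

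We say that *error $\theta$ is certifiable at $(\mathcal D,m)$* if the rate that equals $\theta$ at this pair and $1$ elsewhere is certifiable.

**Definition 2.2 (Relative smartness).** A semi-supervised learner $\mathcal A$ is *relatively $(\alpha,\sigma_u,\sigma_\ell)$-smart* if

$$\epsilon^{\mathsf{SS}}_{\mathcal A}\big(\mathcal D,\sigma_u(m,\eta),\sigma_\ell(m,\eta)\big)\le\alpha\,\epsilon(\mathcal D,m)+\eta$$

for all certifiable $\epsilon$, all $\mathcal D$ and $m$, and all $\eta\in(0,1)$.

### 2.2 Optimization Learners

**Definition 2.3 (Optimization oracle).** An *objective of arity $q$* is a function $\Phi:Q^q\to\mathbb R$. For a nonempty class $Y\subseteq Q$, the oracle returns the minimizer $\operatorname{opt}_\Phi(Y)$ of $\Phi$ over $Y^q$, with ties broken lexicographically.

An objective matters only through the total order it induces on $Q^q$, so we identify objectives that induce the same order. The learner can impose its own tie-breaking rule by perturbing $\Phi$. We will repeatedly use the following property:

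$$\text{if } Y'\subseteq Y \text{ contains every entry of } \operatorname{opt}_\Phi(Y), \text{ then } \operatorname{opt}_\Phi(Y')=\operatorname{opt}_\Phi(Y).\tag{1}$$

**Definition 2.4 (Optimization learner).** An *optimization learner* receives an unlabeled sample $U$, a labeled sample $S$, a test point $x$, and possibly an advice string that depends on the class. It adaptively queries the oracle for $\mathcal H$ and then predicts the label of $x$. Its other computation is unrestricted.

The learner has *query length* at most $w$ if, for each value of its random coins and of $(U,\operatorname{dom}(S),x)$, there is a list of at most $2^w$ objectives that contains all its queries, whatever the class, advice and labels may be.

We assume that resource bounds hold on all classes and all label sequences, including unrealizable ones. This loses no generality, since a run that is about to violate a bound can stop and predict $0$.

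A learner whose objectives are written with $w$ bits in some fixed language has query length at most $w$. The next lemma, proved in Appendix A, gives two more examples.

**Lemma 2.5.** *The following hold on a domain of size $n$.*

1. *A learner with $s$ advice bits, $\ell$ labels and at most $K$ calls of arity $q$ has query length at most $s+\ell+qnK$.*
2. *A learner whose objectives have arity one and are real polynomials of degree at most $k$ in $h(1),\dots,h(n)$ has query length at most $2(n+1)^{k+1}$. Agnostic ERM is covered by $k=1$.*

The model also covers posterior sampling. Given positive weights $W(h)$ and independent standard exponential variables $E_h$, the minimizer of $E_h/W(h)$ over $\mathcal H$ has law proportional to $W$. Using fresh variables in each of $K$ calls adds only $\log_2K$ to the query length.

## 3 No Succinct Objective Saves Labels

**Theorem 3.1.** *For every $\theta\in(0,1/2)$ there is $c>0$ such that the following holds for all sufficiently large $m$. There is a random class $\mathcal H\subseteq\{0,1\}^n$, with $n=\Theta_\theta(m^2)$, that has these two properties for the uniform marginal $\mathcal D$ on $[n]$.*

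1. *With probability at least $1-2^{-m}$, error $\theta$ is certifiable at $(\mathcal D,m)$.*
2. *Fix any $u$ and any $\ell\le cm^2$. Let $\mathcal A$ be an optimization learner that makes at most $2^{cm^2}$ calls of arity at most $2^{\theta m/8}$, and whose query length and advice length are at most $2^{(1-\theta)m}$. With probability at least $1-2^{-m/2}$, simultaneously for all advice strings,*
$$\epsilon^{\mathsf{SS}}_{\mathcal A}(\mathcal D,u,\ell)\ge\tfrac12-\theta.$$

The marginal is fixed, so the learner may be assumed to know it. We may also take $\mathcal A$ to be an interpreter that runs its advice as a program, with queries written in a fixed language. A *single* class then defeats every program within the stated bounds, including programs written for that class. This answers Question 2.

**Corollary 3.2.** *For all $\alpha>0$, $\eta\in(0,1/2)$ and $\beta\in(0,1)$ there is $c>0$ with the following property. Let $\mathcal A$ be an optimization learner without advice that is relatively $(\alpha,\sigma_u,\sigma_\ell)$-smart for every finite domain and class. Suppose that its arity is $2^{o(m)}$ at the sample sizes $\sigma_u(m,\eta)$ and $\sigma_\ell(m,\eta)$. For every sufficiently large $m$ with $\sigma_\ell(m,\eta)\le cm^2$, on a domain of size $\Theta(m^2)$:*

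1. *$\mathcal A$ makes more than $2^{(1-\beta)m}$ calls in the worst case.*
2. *If its query length is at most $2^{(1-\beta)m}$, then it makes more than $2^{cm^2}$ calls in the worst case. This applies to agnostic ERM calls, and to polynomial objectives of arity one and degree $o(m/\log m)$.*

*Proof.* Choose $\theta\le\beta/2$ with $\alpha\theta+\eta<1/2-\theta$. No relatively smart learner can then satisfy all the resource bounds of Theorem 3.1. Together with Lemma 2.5(2), this proves the second claim. If $\mathcal A$ makes at most $2^{(1-\beta)m}$ calls, Lemma 2.5(1) bounds its query length by $2^{(1-\beta+o(1))m}\le2^{(1-\theta)m}$. It then satisfies all those bounds, which proves the first claim. ∎

We prove Theorem 3.1 in Section 3.1. The idea is as follows. Call a labeling *pivotal* for a query if adding it to the class would change the answer. A class containing many random balls is unlikely to have its answer changed by one more random ball. Hence a constant fraction of the cube is far from the pivotal set, and this forces the pivotal set to be exponentially small.

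A random target is therefore unlikely to be pivotal for any query, even after we try all $2^\ell$ label sequences. Advice complicates matters because it can name some targets. We show that each further discovery requires another unlikely event, so $s$ advice bits reveal only about $s$ batches of targets. The remaining targets are far from every predictor that the learner can output.

### 3.1 Formal Proof of Theorem 3.1

Let $H_2$ denote binary entropy. Choose $\delta\in(0,\theta/5]$ such that $1/\delta$ is an integer and

$$2^{H_2(2\delta)}\left(\tfrac12+\delta\right)^{1-2\delta}\le2^{-(1-\theta/8)}.\tag{2}$$

This is possible because the left side tends to $1/2$ as $\delta\to0$. Set

$$n=\frac{m^2}{\delta},\qquad r=\left\lfloor\frac{\delta^2m^2}{400}\right\rfloor,\qquad\lambda=\frac{\delta^3}{200},\qquad c=\frac{\delta^5}{10^6},$$

$$N_0=\lfloor2^{(1-\theta/4)m}\rfloor,\qquad N=\lfloor2^{(1-\theta/2)m}\rfloor.$$

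Throughout, $m$ is sufficiently large in terms of $\theta$.

Draw *centers* $z_1,\dots,z_{N_0}$ and *targets* $f_1,\dots,f_N$ independently and uniformly from $Q$. For $I\subseteq[N]$, define

$$J=\bigcup_{i=1}^{N_0}\operatorname{Ball}(z_i,r),\qquad\mathcal H_I=J\cup\{f_j:j\in I\},\qquad\mathcal H=\mathcal H_{[N]}.$$

We refer to the centers and targets together as *codewords*. The draw is *separated* if every two codewords are at distance at least $(1-\lambda)n/2$. By Hoeffding's inequality and a union bound, separation fails with probability at most $4^me^{-\lambda^2n/2}\le2^{-m}$. In a separated draw, the targets are distinct and lie outside $J$.

The first part of the theorem follows from the next lemma, proved in Appendix B. Its certifier only checks that no sample point is repeated.

**Lemma 3.3.** *For every separated draw, error $5\delta$ is certifiable at $(\mathcal D,m)$.*

We turn to the second part. By padding, we may assume that every query has arity $q=\lfloor2^{\theta m/8}\rfloor$ and that the advice has $s=\lfloor2^{(1-\theta)m}\rfloor$ bits. Write $w=2^{(1-\theta)m}$ and $K=2^{cm^2}$. We need a standard concentration bound.

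**Lemma 3.4.** *If every point of $A\subseteq Q$ is at distance at least $r$ from every point of $P\subseteq Q$, then $\mu(A)\mu(P)\le e^{-r^2/n}$.*

*Proof.* Assume that $P$ is nonempty, and let $b$ be the mean of the $1$-Lipschitz function $\operatorname{dist}(\cdot,P)$. By the bounded differences inequality [McD89], a deviation of at least $\tau$ from the mean in a given direction has probability at most $e^{-2\tau^2/n}$. Thus $\mu(P)\le e^{-2b^2/n}$ and $\mu(A)\le e^{-2(r-b)_+^2/n}$. Finally, $b^2+(r-b)_+^2\ge r^2/2$. ∎

For an objective $\Phi$ and a nonempty class $Y$, define the pivotal set

$$\operatorname{Piv}(\Phi,Y)=\{f\in Q:\operatorname{opt}_\Phi(Y\cup\{f\})\ne\operatorname{opt}_\Phi(Y)\}.$$

**Lemma 3.5.** *Fix an objective $\Phi$ of arity $q$ and a set $F\subseteq Q$. Over the choice of the centers,*

$$\Pr\left[\mu\big(\operatorname{Piv}(\Phi,J\cup F)\big)>2e^{-r^2/n}\right]\le2^{qn}\cdot2q\cdot(3/4)^{\lfloor N_0/(2q)\rfloor}.$$

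*Proof.* Say that a set $Y$ *beats* a tuple $v\in Q^q$ if some tuple in $Y^q$ strictly precedes $v$ in the order induced by $\Phi$. Let $E_v$ be the event that both of the following hold:

- (a) $J\cup F$ does not beat $v$.
- (b) $J\cup F\cup\operatorname{Ball}(z,r)$ beats $v$ for at least half of all $z\in Q$.

Suppose that the pivotal set has measure greater than $2e^{-r^2/n}$. By Lemma 3.4, it meets $\operatorname{Ball}(z,r)$ for at least half of all $z$. Hence $E_v$ holds for $v=\operatorname{opt}_\Phi(J\cup F)$. There are $2^{qn}$ tuples, so it suffices to bound $\Pr[E_v]$ for a fixed $v$.

Partition $[N_0]$ into $2q$ fixed blocks, each of size at least $\lfloor N_0/(2q)\rfloor$. For a block $b$, let $Y_b$ be the union of $F$ and the balls whose indices lie outside $b$. Let

$$Z_b=\{z\in Q:Y_b\cup\operatorname{Ball}(z,r)\text{ beats }v\}.$$

The set $Z_b$ depends only on the centers outside $b$.

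Assume that $E_v$ holds. Take a point $z$ as in (b), together with a tuple witnessing it. Assign each entry of this tuple that lies in $J$ to one of the original balls containing it. These balls belong to at most $q$ blocks, and $z\in Z_b$ for every other block $b$. So at least half of all $z$ lie in at least half of the sets $Z_b$. It follows that $\mu(Z_b)\ge1/4$ for some $b$. On the other hand, (a) implies that no center with index in $b$ lies in $Z_b$.

For a fixed block $b$, condition on the centers outside it. If $\mu(Z_b)\ge1/4$, the centers in $b$ all miss $Z_b$ with probability at most $(3/4)^{\lfloor N_0/(2q)\rfloor}$. A union bound over the blocks completes the proof. ∎

We now pass from one query to an entire learner. Let $\omega$ consist of the learner's coins, $U$, and $\operatorname{dom}(S)$. Its distribution does not depend on the class, the advice or the target.

Fix $\omega$ and run the learner on all $n$ test points. This gives a deterministic procedure $\mathcal B$. Given advice $a\in\{0,1\}^s$, labels $y\in\{0,1\}^\ell$ and oracle access to a class $Y$, it outputs a predictor $\mathcal B^Y(a,y)\in Q$. It makes at most $nK$ calls, all from a fixed list $\mathcal L$ of at most $n2^w$ objectives.

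Say that $a$ *recovers* the index $j$ if

$$\operatorname{dist}\big(\mathcal B^{\mathcal H}(a,y),f_j\big)\le(1/2-\delta)n\quad\text{for some }y\in\{0,1\}^\ell.$$

**Lemma 3.6.** *Fix $\omega$ and let $t=s+m$. With probability at least $1-3\cdot2^{-m}$ over the codewords, every advice string recovers fewer than $qt$ indices.*

*Proof.* For an advice string $a$ and a nonempty class $Y$, consider the $2^\ell$ runs $\mathcal B^Y(a,y)$. Let $R(a,Y)$ be the union of

- the sets $\operatorname{Piv}(\Phi,Y)$, over all objectives $\Phi$ queried in these runs, and
- the balls of radius $(1/2-\delta)n$ around the outputs of these runs.

*Step 1: the sets $R(a,\mathcal H_I)$ are small.* Condition on the targets. Apply Lemma 3.5 to every $\Phi\in\mathcal L$ and every subset $F$ of the targets. The total failure probability is at most

$$\left(n2^w\cdot2^N\cdot2^{qn}\cdot2q\right)(3/4)^{\lfloor N_0/(2q)\rfloor}\le2^{-m}.$$

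Indeed, the logarithm of the first factor is $O(2^{(1-\theta/2)m})$, whereas $N_0/(2q)=\Omega(2^{(1-3\theta/8)m})$.

A ball of radius $(1/2-\delta)n$ has measure at most $e^{-2\delta^2n}$. So, outside this failure event, all $a$ and $I$ satisfy

$$\mu\big(R(a,\mathcal H_I)\big)\le\rho:=2^\ell\left(2nKe^{-r^2/n}+e^{-2\delta^2n}\right).\tag{3}$$

We have $2^\ell K\le2^{2cm^2}$ and $N\le2^m$. Both $r^2/n$ and $2\delta^2n$ are at least $6cm^2$. Therefore $N\rho\le1/2$.

*Step 2: many recoveries produce a long sequence of unlikely events.* Suppose that the draw is separated and that $a$ recovers at least $qt$ indices. We claim that there are distinct indices $j_1,\dots,j_t$ such that, for every $i\in[t]$,

$$f_{j_i}\in R(a,\mathcal H_{I_i}),\qquad\text{where }I_i=[N]\setminus\{j_i,\dots,j_t\}.\tag{4}$$

Execute the runs $\mathcal B^{\mathcal H}(a,y)$ one after another. Maintain a single set of *marked* indices, initially empty, as follows.

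- When an oracle answer contains targets with unmarked indices, mark all those indices and *select* one of them.
- When a run ends, consider the unmarked indices whose targets are within distance $(1/2-\delta)n$ of its output. Mark and select them one at a time.

Every recovered index is eventually marked, and each selection marks at most $q$ indices. There are thus at least $t$ selections. Let $j_1,\dots,j_t$ be the first $t$ selected indices.

Fix $i$, and consider the run in which $j_i$ is selected. The indices $j_i,\dots,j_t$ are unmarked until that step. Hence all earlier oracle answers have their entries in $\mathcal H_{I_i}$. By (1), the run with oracle $\mathcal H_{I_i}$ coincides with the run with oracle $\mathcal H$ up to that step.

If $j_i$ is selected at the end of the run, the two outputs agree and (4) follows. Otherwise, both runs next query the same objective $\Phi$, and $v=\operatorname{opt}_\Phi(\mathcal H)$ contains $f_{j_i}$. It contains none of $f_{j_{i+1}},\dots,f_{j_t}$, since an index marked at this step cannot be selected later. Thus $v=\operatorname{opt}_\Phi(\mathcal H_{I_i}\cup\{f_{j_i}\})$ by (1). Separation gives $f_{j_i}\notin\mathcal H_{I_i}$, so $v\ne\operatorname{opt}_\Phi(\mathcal H_{I_i})$. Therefore $f_{j_i}\in\operatorname{Piv}(\Phi,\mathcal H_{I_i})$, which proves (4).

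*Step 3: a union bound.* Fix $a$ and distinct indices $j_1,\dots,j_t$, and work under the original product distribution. Reveal all the other codewords, and then reveal $f_{j_1},\dots,f_{j_t}$ in order. The set $R(a,\mathcal H_{I_i})$ is determined before $f_{j_i}$ is revealed. Conditional on the past, the probability that this set has measure at most $\rho$ and also contains $f_{j_i}$ is at most $\rho$.

So (3) and (4) both hold for all $i$ with probability at most $\rho^t$. Summing over advice strings and index sequences gives

$$2^s(N\rho)^t\le2^{s-t}=2^{-m}.$$

Adding the failure probabilities of Step 1 and of separation proves the lemma. ∎

We can now finish the proof. Call $\omega$ *bad* for a draw of the codewords if some advice string recovers at least $qt$ indices. By Lemma 3.6 and Markov's inequality, with probability at least $1-3\cdot2^{-m}/\delta\ge1-2^{-m/2}$ the draw satisfies $\Pr_\omega[\omega\text{ is bad}]\le\delta$.

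Fix such a draw and any advice string. When $\omega$ is not bad, the fraction of recovered indices is at most $qt/N\le\delta$. On every other target, the learner's output has error greater than $1/2-\delta$, whichever labels it receives. Its error, averaged over $\omega$ and a uniformly random target, is therefore at least

$$(1-\delta)^2\left(\tfrac12-\delta\right)\ge\tfrac12-2\delta\ge\tfrac12-\theta.$$

Some target has expected error at least this average. ∎

**Scope of the result.** Lemma 3.6 ranges over all strings $y$ and never uses the fact that they are labels of random points. The theorem therefore also holds for any $cm^2$ bits of information about the target that are obtained before the test point is revealed. This includes adaptive label queries and messages from a teacher who knows the target.

Our objectives are functions of labelings. A penalty on the parameters of a model is covered only when the function it induces on labelings can be specified within the advice and query budgets. Objectives containing an inner maximization over $\mathcal H$ are not covered. They can recognize the isolated targets of our class, and we leave open whether they can save labels in general.

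## 4 A Relatively Smart Learner with $m$ Labels and $O(2^m)$ Calls

We now show that the exponent in Corollary 3.2(1) is optimal. The objectives in this section depend only on a finite pool. The result therefore holds on arbitrary domains, under the usual measurability conventions and with any fixed tie-breaking rule.

**Theorem 4.1.** *There is an optimization learner without advice that is relatively $(1,\lceil2m^2/\eta\rceil,m)$-smart for every domain and class. It makes at most $3\cdot2^m/\eta^2$ calls. Its objectives have arity one and degree at most $m+1$, and its query length is $O(m^22^m/\eta^3)$.*

The learner approximately solves the leave-most-out problem of [DP26b]. Once the training and test positions are fixed, a prediction rule has only $2^m$ decisions to make, one for each sequence of training labels. An online algorithm can learn these decisions in $O(2^m/\eta^2)$ rounds. One oracle call per round supplies a worst-case hypothesis for all positions at once.

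Fix a pool $T=(x_1,\dots,x_M)$. Let $(I,j)$ range over sequences of $m+1$ distinct indices, where $I$ lists the $m$ training positions and $j$ is the test position. A *rule* $p$ specifies a probability $p(I,j,y)$ of predicting $1$ for each $y\in\{0,1\}^m$. Its loss on $h$ is

$$\Lambda_T(p,h)=\mathbb E_{I,j}\big|p(I,j,h(x_I))-h(x_j)\big|,$$

where $(I,j)$ is uniform. This function is affine in $p$. It is also a polynomial of degree at most $m+1$ in the labels assigned by $h$, since each term depends on $m+1$ of them.

> **Algorithm 1.** Learner given $u$ unlabeled points, $m$ labeled points and a test point.
>
> 1. Randomly permute all $M=u+m+1$ points to form $T$. Set $K=\lceil2^m(u/(2m^2))^2\rceil$, $\gamma=\frac12\sqrt{2^m/K}$ and $p_1\equiv\frac12$.
> 2. For $k=1,\dots,K$, call the oracle to find $h_k\in\mathcal H$ maximizing $\Lambda_T(p_k,\cdot)$. Obtain $p_{k+1}$ by moving each entry $p_k(I,j,h_k(x_I))$ a distance $\gamma$ toward $h_k(x_j)$ and clipping to $[0,1]$. Leave the other entries unchanged.
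> 3. Predict using $\bar p=\frac1K\sum_{k=1}^Kp_k$, evaluated at the actual training positions, test position and labels.

*Proof of Theorem 4.1.* Fix $T$ and any rule $p^*$. Consider an entry $e=(I,j,y)$ and a round $k$ with $h_k(x_I)=y$. Put $b=h_k(x_j)$. On $[0,1]$, the loss $|\cdot-b|$ is affine with slope $\pm1$. Clipping cannot increase the distance to $p^*(e)$, so

$$|p_k(e)-b|-|p^*(e)-b|\le\frac{(p_k(e)-p^*(e))^2-(p_{k+1}(e)-p^*(e))^2}{2\gamma}+\frac\gamma2.$$

For each entry, the first terms on the right telescope to at most $1/(8\gamma)$. For each $(I,j)$ there are $2^m$ entries, and exactly one of them is updated in each round. Summing, and averaging over $(I,j)$, gives

$$\sum_{k=1}^K\big(\Lambda_T(p_k,h_k)-\Lambda_T(p^*,h_k)\big)\le\frac{2^m}{8\gamma}+\frac{\gamma K}{2}=\frac12\sqrt{2^mK}.$$

For $u=\lceil2m^2/\eta\rceil$ we have $2^m/\eta^2\le K\le3\cdot2^m/\eta^2$. Since each $h_k$ is a maximizer,

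$$\max_{h\in\mathcal H}\Lambda_T(\bar p,h)\le\frac1K\sum_{k=1}^K\Lambda_T(p_k,h_k)\le\max_{h\in\mathcal H}\Lambda_T(p^*,h)+\frac\eta2.\tag{5}$$

The rest is the birthday argument of [DP26a, DP26b]. Let $\mathcal A^*$ and $\mathcal C$ witness a certifiable rate $\epsilon$ at $\mathcal D$, and let $p^*$ be the rule that $\mathcal A^*$ induces on $T$. Sampling $k$ indices from $[M]$ with and without replacement gives distributions at total variation distance at most $\binom k2/M$. Using this fact, then soundness, and then this fact again, we obtain for $T\sim\mathcal D^M$

$$\begin{aligned}
\mathbb E_T\max_{h\in\mathcal H}\Lambda_T(p^*,h)&\le\mathbb E_T\,\epsilon_{\mathcal A^*}(\mathcal D_T,m)+\binom{m+1}2\Big/M\\
&\le\mathbb E_T\,\mathbb E_{T'\sim\mathcal D_T^m}[\mathcal C(T')]+\binom{m+1}2\Big/M\\
&\le\epsilon(\mathcal D,m)+\frac{m^2}{M}\le\epsilon(\mathcal D,m)+\frac\eta2.
\end{aligned}$$

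The rule $\bar p$ depends on the data only through $T$. Given $T$, the actual positions $(I,j)$ are uniform. The learner's expected error on a target $h$ is therefore $\mathbb E_T\Lambda_T(\bar p,h)$, which by (5) is at most $\epsilon(\mathcal D,m)+\eta$.

Finally, each objective is determined by $T$ and the restrictions of the earlier answers to $T$. The query length is thus at most $KM=O(m^22^m/\eta^3)$. ∎

## 5 AI Disclosure

This paper, including its proofs, was produced by an AI model. It is not the work of the authors of [DP26a, DP26b].

## A Missing Proof from Section 2

### A.1 Proof of Lemma 2.5

Fix the coins and the unlabeled inputs. Each query is then determined by the advice, the labels and the preceding answers. The number of possible queries is at most $2^{s+\ell}\sum_{i<K}2^{qni}\le2^{s+\ell+qnK}$, which proves the first claim.

A polynomial of degree at most $k$ on $Q$ has $d\le(n+1)^k$ coefficients. The order it induces is determined by the signs of at most $4^n$ linear forms in these coefficients, one for each pair of labelings.

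Let $F(P,d)$ be the largest number of faces in an arrangement of $P$ hyperplanes in $\mathbb R^d$. Adding one hyperplane gives $F(P,d)\le F(P-1,d)+2F(P-1,d-1)$, and $F(0,d)=F(P,0)=1$. By induction, $F(P,d)\le(2P+1)^d$. The number of orders is therefore at most $(2\cdot4^n+1)^d\le2^{2(n+1)^{k+1}}$. ∎

## B Missing Proof from Section 3

### B.1 Proof of Lemma 3.3

Define a learner $\mathcal A^*$ and a certifier $\mathcal C$ as follows.

- If the sample consists of exactly $m$ points, all distinct, then $\mathcal A^*$ returns a codeword of minimum empirical error and $\mathcal C$ returns $4\delta$.
- Otherwise, $\mathcal A^*$ returns the constant predictor given by its first label (or $0$ if the sample is empty), and $\mathcal C$ returns $1$.

Under the uniform marginal,

$$\mathbb E_{T\sim\mathcal D^m}[\mathcal C(T)]\le4\delta+\binom m2\Big/n\le5\delta.$$

It remains to prove soundness, which is immediate at sample sizes other than $m$. Fix any marginal $\mathcal P$ on $[n]$ and any $h\in\mathcal H$. Let $p$ be the probability that $m$ draws from $\mathcal P$ are distinct, so that $\mathbb E[\mathcal C]=1-p+4\delta p$.

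**Case 1: $p\le1/4$.** Let $\pi=\Pr_{x\sim\mathcal P}[h(x)=1]$. Always predicting the first training label has expected error $2\pi(1-\pi)\le1/2$. The learner departs from this rule with probability at most $p$. Its expected error is thus at most $1/2+p\le1-p\le\mathbb E[\mathcal C]$.

**Case 2: $p>1/4$.** We first bound the Euclidean norm of the probability vector $\mathcal P$. Let $Z$ count the colliding pairs in the sample, and let $\nu=\mathbb E Z=\binom m2\|\mathcal P\|_2^2$. Disjoint pairs collide independently, so

$$\operatorname{Var}Z\le\nu+m(m-1)(m-2)\|\mathcal P\|_3^3\le\nu+(2\nu)^{3/2}.$$

Chebyshev's inequality gives $p\le1/\nu+\sqrt{8/\nu}$, which is less than $1/4$ when $\nu\ge150$. Hence $\nu<150$, and for $m\ge4$,

$$\|\mathcal P\|_2\le20/m.\tag{6}$$

Some codeword $g_0$ is within Hamming distance $r$ of $h$. By Cauchy–Schwarz and (6),

$$d_{\mathcal P}(g_0,h)\le\sqrt r\,\|\mathcal P\|_2\le\delta.$$

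Call a codeword $g$ *near* if $d_{\mathcal P}(g,h)\le1/2-\delta$, and *far* otherwise. In particular, $g_0$ is near. We bound the number $k$ of near codewords by the argument used for the Johnson bound.

Put $v_g(x)=(-1)^{g(x)+h(x)}$. Every near codeword satisfies $\langle\mathcal P,v_g\rangle\ge2\delta$. Separation gives $\langle v_g,v_{g'}\rangle\le\lambda n$ for distinct codewords. Therefore

$$(2\delta k)^2\le\|\mathcal P\|_2^2\,\Big\|\sum_{g\text{ near}}v_g\Big\|_2^2\le\frac{400}{\delta}(k+\lambda k^2).$$

Since $\lambda=\delta^3/200$, this rearranges to $k\le1/\lambda$. By Hoeffding's inequality, every near codeword has empirical error within $\delta$ of its true error, except with probability $(2/\lambda)e^{-2\delta^2m}$.

A far codeword agrees with $h$ on each draw with probability less than $1/2+\delta$. By (2), the probability that its empirical error is at most $2\delta$ is bounded by

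$$\binom m{\lfloor2\delta m\rfloor}\left(\tfrac12+\delta\right)^{(1-2\delta)m}\le2^{-(1-\theta/8)m}.$$

There are at most $2\cdot2^{(1-\theta/4)m}$ codewords. So every far codeword has empirical error greater than $2\delta$, except with probability $2^{1-\theta m/8}$.

For large $m$, the two exceptional probabilities sum to at most $\delta/4$, uniformly in $\mathcal P$ and $h$. Outside these events, $g_0$ has empirical error at most $2\delta$. Every empirical minimizer is then near and has true error at most $3\delta$. The expected error of $\mathcal A^*$ is consequently at most

$$(1-p)+3\delta p+\delta/4\le1-p+4\delta p=\mathbb E[\mathcal C],$$

where the inequality uses $p>1/4$. This proves soundness. ∎
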